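# Each Skip Buys Two Signals: Priority versus Learning in Allocation Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scarce object of unknown common quality is offered to a priority queue of privately informed agents. Sequential offers cause herding. Batch offers followed by a lottery reduce herding, but they skip agents who were willing to accept. We ask how much skipping is necessary. We allow arbitrary adaptive batches and reports, and require that at most $s$ willing agents are ever skipped. With binary signals, the best mechanism is exactly as accurate as a planner who observes $2s+c$ signals, where $c$ is an explicit constant. In particular, unless the prior outweighs a bad signal, no priority-respecting mechanism improves on sequential offering. For general signals, we show that one skip permits arbitrarily small error if good news is unbounded. Otherwise the optimal error decays exponentially in $s$, and we determine the exact exponent. A single batch attains it.

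## 1 Introduction

Deceased-donor organs are offered to patients in order of priority, and early refusals discourage later patients from accepting [10, 17]. Departures from the priority order are common and controversial. In the United States, the share of kidneys allocated out of sequence rose from 2% in 2020 to 18% in 2023 [1].

Ashlagi, Kang, Koren and Monachou [3] propose a remedy for such herding. The object is offered to a batch of agents, and if a majority opts in, it is raffled among those who did. This improves *correctness*, the probability of allocating a good object or discarding a bad one. As the authors note, the lottery may pass over a willing patient with high priority. We ask whether this is avoidable and, if not, how many patients must be passed over.

We say that an agent is *skipped* if he opts in and the object goes to someone behind him. The planner promises that at most $s$ agents will be skipped. Subject to this promise she may use any batch sizes, voting rules and reports. As in [3], the queue is finite and indifferent agents decline.

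The promise limits what she can learn. The last agent who might opt in can win only if all but $s$ of the agents ahead of him have declined. If many of those agents respond informatively, winning is bad news, and he will not opt in after all. Informative responses therefore unravel from the back of the queue.

For binary signals we find the optimal correctness exactly (Theorem 1). Each permitted skip is worth two more signals. With no skips, sequential offering is optimal throughout the range of priors in which [3] improves on it. Thus the priority violations in that paper are necessary. However, with an even prior, the correctness of its best single batch can be reached with half as many skips.

For general signals, the answer depends on the strongest possible good news (Theorem 2). If good news is unbounded, one skip suffices for arbitrarily small error. If it is bounded, the optimal error is $e^{-Rs+o(s)}$ for an explicit constant $R$, however strong bad news may be. The main technical step is to show that adaptive mechanisms cannot beat this rate.

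**Related literature.** The model is that of [3], which builds on the herding models of [5, 6]. That paper compares majority batching with sequential offering and does not constrain skipping. Sato and Shirakawa [13] characterize optimal mechanisms without transfers for common-value goods. They have many units, no priority order, and a designer who maximizes the number of units allocated. Doval, Echenique, Huang and Xin [10] estimate the effects of alternative priority and disclosure policies for lungs. Quota rules also aggregate information in crowdfunding [2, 8], where all backers can be served. To our knowledge, no earlier work determines the best correctness achievable under a limit on priority violations.

We borrow several ideas. Agents condition on the event in which their response matters, as in strategic voting [4]. The distinction between bounded and unbounded signals is due to Smith and Sørensen [16]. Using some agents' reports to decide on another's allocation appears in [12, 13]. Our rewards for reporting resemble the bets of Crémer and McLean [9], stacked as in Schervish's representation of scoring rules [14]. Our lower bound on the error uses exponential tilting [7, 15]. Hayashi [11] showed that adaptivity does not improve the Chernoff exponent when the number of experiments is fixed. Here the available experiments are instead determined by incentives and by earlier responses.

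## 2 Model

**Object and agents.** The object has quality $\omega\in\{G,B\}$, with prior $\mu=\mathbb P(\omega=G)\in(0,1)$ and prior odds $o=\mu/(1-\mu)$. Agents $1,\dots,I$ are listed in order of priority and know their positions. The recipient gets utility $1$ if $\omega=G$ and $-1$ otherwise. All other agents get $0$.

Signals are i.i.d. given $\omega$, with distinct, mutually absolutely continuous laws. We write $\mathbb P_\omega$ and $\mathbb E_\omega$ for probability and expectation given $\omega$, and $\mathrm{LR}(D)=\mathbb P_G(D)/\mathbb P_B(D)$ for an event $D$. We identify a signal with its likelihood ratio $L\in(0,\infty)$ and let $h=\operatorname{ess\,sup}L\in(1,\infty]$.

In the *binary model* of [3], signals have precision $q\in(1/2,1)$. With $r=q/(1-q)$, the good signal $g$ has $L=r$ and the bad signal $b$ has $L=1/r$.

**Mechanisms.** The planner commits to a rule that calls consecutive batches of agents, starting from the head of the queue. The agents in a batch respond simultaneously. Each either opts out, or opts in and chooses a report from a finite set. The responses are then made public. The planner either calls another batch or stops.

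On stopping, she discards the object or gives it to an agent who opted in, from any batch. This choice may be random. Batch sizes, report sets and stopping may depend on the history and on public lotteries with finitely many outcomes. Sequential offering and all the batching mechanisms of [3] are special cases.

**Equilibrium.** We consider Bayesian Nash equilibria with the tie-breaking rule of [3]: an agent opts out unless opting in gives him strictly positive expected utility. He may randomize among his best reports. The planner selects the equilibrium. A history is *on path* if it has positive probability.

**Skips and correctness.** A mechanism, together with its equilibrium, is an *$s$-skip mechanism* if almost surely at most $s$ agents ahead of the recipient have opted in. The case $s=0$ respects priority exactly. Let $c^*(s,I)$ be the supremum of correctness over $s$-skip mechanisms, and let
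$$e(s)=1-\sup_I c^*(s,I)$$
be the optimal error. Correctness equals $1-\mu$ plus the sum of the agents' expected utilities.

**Discussion of the assumptions.** The limit on skips holds in the worst case, as a guarantee to patients would. The tie-breaking rule says that an agent with no prospect of gain does not take part. Without some such rule, the planner could poll the whole queue for free and serve agent 1. The rule also excludes mixing between opting in and opting out, and our exact constants use this.

## 3 Unraveling from the Back of the Queue

A *start* is a history at which a batch has been called but has not yet responded. Let $o_H$ be the public odds of $G$ at an on-path start $H$. Suppose a report wins the object with probability $\alpha_\omega$ in state $\omega$. Its expected utility is then a positive multiple of $o_HL\alpha_G-\alpha_B$. Hence each agent opts in exactly when $L$ exceeds some cutoff. Define
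$$\mathcal X=\{x:0<\mathbb P_B(L\le x)<1\},\qquad d(x)=-\log \mathrm{LR}(L\le x)>0\quad (x\in\mathcal X).$$
Thus $d(x)$ measures the bad news in a refusal at cutoff $x$.

An agent is *active* at $H$ if he opts in with positive probability. An active agent $j$ either always opts in, in which case we set $d_j=0$, or has a cutoff $x_j\in\mathcal X$, in which case we set $d_j=d(x_j)$. Inactive agents reveal nothing.

The next lemma says that the planner has a limited budget of refusals.

**Lemma 1.** *Let $h<\infty$ and fix an $s$-skip mechanism. Let $H$ be an on-path start containing $y$ opt-ins, and let $T$ be a complete on-path history extending $H$. Let $A$ be the set of agents active along $T$ from $H$ onward, and suppose $A\neq\emptyset$. Then there is $X\subseteq A$ with $|X|\le s+1-y$ such that every agent in $A\setminus X$ has a cutoff in $\mathcal X$, and*
$$\sum_{j\in A\setminus X}d_j<\log o_H+(s+1-y)\log h .$$

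The proof, in Appendix A, examines a history in which the last active agent wins and is glad to do so.

In the binary model, every informative refusal has $d_j=\log r=\log h$, so the budget becomes a count. Let
$$n_s=2s+1+\lceil\log_r o\rceil ,$$
which is the largest integer $n$ with $o\,r^{2s+2-n}>1$. Let
$$F(n)=\sum_{k=0}^n\binom nk\max\{\mu q^k(1-q)^{n-k},\,(1-\mu)(1-q)^kq^{n-k}\}$$
be the correctness of a planner who directly observes $n$ signals.

**Proposition 1.** *In the binary model, let $n=\max\{0,\min\{I,n_s\}\}$. Along every on-path history of an $s$-skip mechanism, at most $n$ agents are active. Consequently, $c^*(s,I)\le F(n)$.*

## 4 Optimal $s$-Skip Mechanisms

We first show that Proposition 1 is tight. We then turn to arbitrary signal distributions.

### 4.1 Warm up: Binary Signals

**Theorem 1.** *In the binary model, suppose that $\mu\le q$, or that $s\ge1$ and $I\ge n_s$. Then*
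$$c^*(s,I)=F(n),\qquad n=\max\{0,\min\{I,n_s\}\},$$
*and some $s$-skip mechanism attains this value.*

Let $m$ be the least integer $k\geq 0$ with $o\,r^{2k-n}>1$. A planner who sees $n$ signals optimally allocates when at least $m$ of them are good. For $2\le m\le n$, the following mechanism implements this rule.

**Definition 1** (close-call lottery). Call agents $1,\dots,n$ in one batch. Agent 1 has two reports, $g$ and $b$. The others only opt in or out. The *count* is the number of opt-ins among agents $2,\dots,n$, plus one if agent 1 reports $g$.

- If agent 1 opts out or the count is below $m$, discard the object.
- If agent 1 reports $g$ and the count is exactly $m$, draw the recipient uniformly from the $m$ agents who opted in.
- Otherwise, give the object to agent 1.

An agent behind the head can win only when his vote is decisive, so he votes according to his signal. The lottery has $m\le s+1$ entrants, so it skips at most $s$ agents. The full proof is in Appendix B.

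**Corollary 1.** *In the binary model with $\mu\le q$, sequential offering maximizes correctness among all mechanisms that never skip a willing agent.*

### 4.2 General Signals

For $x\in\mathcal X$, let $L_x$ be the likelihood ratio of the signal censored at $x$. It equals $L$ if $L>x$, and $e^{-d(x)}$ otherwise. For $\theta\in[0,1]$, define
$$C(\theta)=-\log\mathbb E_B[L^\theta],\qquad C_x(\theta)=-\log\mathbb E_B[L_x^\theta],\qquad \gamma(\theta)=\sup_{x\in\mathcal X}\frac{C_x(\theta)}{d(x)}.$$
The function $C$ is the Chernoff function of one signal. The quantity $\gamma$ is the most information obtainable per unit of the refusal budget. Our main result is the following.

**Theorem 2.** *Fix any prior and any signal distribution.*

*(i) If $h=\infty$, then $e(1)=0$.*

*(ii) If $h<\infty$, then*
$$\lim_{s\to\infty}-\frac1s\log e(s)=R:=\sup_{\theta\in[0,1]}\big\{C(\theta)+\gamma(\theta)\log h\big\}\in(0,\infty).$$

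*In both cases single-batch mechanisms suffice.*

The two terms of $R$ correspond to two groups of agents. About $s$ agents at the front almost always opt in and report their signals. If all of them report the best possible news, they offset $s\log h/d(x)$ refusals at cutoff $x$. That many further agents can therefore be given a reason to respond.

In the binary model the two terms are equal, and $R=-\log(4q(1-q))$, in agreement with Theorem 1. When $h=\infty$, a single agent at the very back can offset any number of refusals. He is never skipped, because nobody behind him can win.

The converse is harder. The planner can change cutoffs after seeing earlier responses, and good news replenishes her budget. We tilt the response distribution separately in each batch so that the public log odds have almost no drift. Under this tilt, each batch yields at most $R$ units of information per expected opt-in. This controls every batch except the last, in which opt-ins may far exceed $s$. Lemma 1 controls the last batch. The full proof is in Appendix C.

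## 5 Numerical Illustration

The table gives the optimal correctness $F(2s+1)$ for $\mu=1/2$ and $I\ge 2s+1$.

| | $s=0$ | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|---|
| $q=0.6$ | 0.600 | 0.648 | 0.683 | 0.710 | 0.733 |
| $q=0.7$ | 0.700 | 0.784 | 0.837 | 0.874 | 0.901 |
| $q=0.8$ | 0.800 | 0.896 | 0.942 | 0.967 | 0.980 |

For $q=0.7$, the best single-batch mechanism of [3] has five agents. It has correctness $0.837$ and may skip four of them. The close-call lottery reaches the same correctness with at most two skips. With four skips it reaches $0.901$, and no mechanism does better.

## 6 Discussion and Conclusion

A limit on skipping determines how many agents have a reason to evaluate an offer. In the binary model with $\mu\le q$, simultaneous offers cannot improve correctness if the object always goes to the first acceptor. A short list of eligible acceptors does help, and the optimal mechanism departs from priority only on close calls.

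Our results have limits. For $\mu>q$, Proposition 1 gives only an upper bound when $s=0$ or $I<n_s$. The mechanisms behind Theorem 2 reward agents on rare events, so their incentives are weak. Theorem 2 is therefore most useful as a limit on what any design can achieve. We also assume that positions and earlier batches are public. Hidden positions, private communication and positive evaluation costs remain to be studied.

## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** Let $H_0$ be the start of the last batch of $T$ that contains an active agent. Consider all on-path starts extending $H_0$, including $H_0$ itself, and all agents active at them. Let $i$ be the one furthest back in the queue, and let $H_1$ be such a start at which he is active. On every on-path continuation of $H_1$, nobody behind $i$ opts in.

Conditional on $H_1$, agent $i$ has positive expected utility. This utility is an average, over complete histories $T'$, of his probability of winning at $T'$ times $2\mathbb P(G\mid T')-1$. Hence there is an on-path $T'$ extending $H_1$ at which he wins with positive probability and the posterior odds exceed $1$. In $T'$, at most $s$ agents ahead of $i$ opt in, and none behind him do. So at most $s+1-y$ agents opt in after $H$.

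The histories $T$ and $T'$ agree up to $H_0$, so the agents of $A$ use the same strategies in both. Let $X$ consist of those who opt in in $T'$. The others opt out with positive probability, so their cutoffs lie in $\mathcal X$.

The posterior odds at $T'$ equal $o_H$ times the likelihood ratios of the responses after $H$. An opt-in contributes at most $h$. An opt-out contributes at most $1$, and exactly $e^{-d_j}$ if it comes from $j\in A\setminus X$. Therefore
$$1<o_H\,h^{s+1-y}\exp\Big(-\sum_{j\in A\setminus X}d_j\Big).\qquad\square$$

**Proof of Proposition 1.** Suppose $N\ge1$ agents are active along some on-path history. Lemma 1, applied at the first start, gives
$$(N-s-1)\log r<\log o+(s+1)\log r.$$
Hence $N\le n_s$, and clearly $N\le I$.

Whether an agent is active depends only on the public history. A planner holding $n$ signals can thus simulate the mechanism by giving the $j$-th signal to the $j$-th active agent. The simulation has the same joint law of quality and outcome, so the correctness is at most $F(n)$. $\square$

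## Appendix B: Proof of Theorem 1 and Corollary 1

By Proposition 1, it suffices to attain $F(n)$. If $n=0$, then $o<1$ and discarding attains it. Discarding also attains it if $m>n$. So assume $n\ge1$ and $m\le n$. Since $n\le n_s$, we have $m\le s+1$.

*Case $m\ge2$.* Use the close-call lottery, and suppose the count equals the number of good signals. By the definition of $m$,
$$o\,r^{2m-n}>1\ge o\,r^{2m-2-n}.\tag{1}$$

An agent $i\ge2$ who opts in can win only if agent 1 has signal $g$ and exactly $m-1$ agents other than $i$ have signal $g$. This event has positive probability because $2\le m\le n$. By (1), winning is then strictly beneficial if his own signal is $g$, and not beneficial if it is $b$. So he opts in exactly on $g$.

For agent 1, let $k$ be the number of good signals among the others.

- If $k\ge m$, both reports win the object for sure, and he strictly wants it whatever his signal.
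- If $k\le m-2$, neither report wins.
- If $k=m-1$, report $g$ wins with probability $1/m$ and report $b$ loses.

By (1), the truthful report is a best report. It gives positive utility unless his signal is $b$ and $m=n$. In that case he opts out, and the object would have been discarded anyway. Thus the object is allocated exactly when at least $m$ signals are good, and at most $m-1\le s$ agents are skipped.

*Case $m\le1$.* If $s\ge1$ and $I\ge n_s$, then $n=n_s$ and $m=s+1\ge2$. So in this case $\mu\le q$, that is, $o\le r$. Then $o\,r^{2m-n}>1$ forces $m=1$ and $n\le2$.

Offer the object sequentially to the first $n$ agents. If $n=1$, then $or>1\ge o/r$, and agent 1 accepts exactly on $g$. If $n=2$, then $1<o\le r$, and each agent who is reached accepts exactly on $g$. This attains $F(n)$ with no skips.

For Corollary 1, take $s=0$. Then either $n=0$ or the last case applies. Sequential offering to the whole queue is a $0$-skip mechanism, so by Proposition 1 no agent after the first $n$ is active. It therefore attains $F(n)$. $\square$

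## Appendix C: Proof of Theorem 2

### C.1 Rewarding reports with small bets

Both constructions use one batch. Agent 1 has a single report, and the other agents are called *reporters*. A reporter $i$ is assigned thresholds $0<t_0<\dots<t_J$. He is also assigned events $U_i\subseteq D_i$ of positive probability, determined by the other reporters' responses, such that
$$o\,\mathrm{LR}(D_i)\le 1/t\le o\,\mathrm{LR}(U_i)\quad\text{for each of his thresholds }t.\tag{2}$$
Probabilities are computed under the intended behavior. A reporter is intended to opt out if $L\le t_0$, and otherwise to report the largest $a$ with $t_a<L$.

**Lemma 2.** *Suppose that (2) holds for every reporter $i$, and that on $D_i$ at most $s$ agents ahead of $i$ opt in, whatever agent 1 does. Let $W$ be any event determined by the reporters' responses, and let $\eta=\mu\mathbb P_G(W^c)+(1-\mu)\mathbb P_B(W)$. Then $e(s)\le\eta$.*

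*Proof.* By (2), for each threshold $t$ of reporter $i$, some convex combination $w_{i,t}$ of $\mathbf 1_{U_i}$ and $\mathbf 1_{D_i}$ satisfies
$$o\,\mathbb E_G[w_{i,t}]=\mathbb E_B[w_{i,t}]/t>0.$$
Let $M$ be the total number of thresholds over all reporters, and fix $\varepsilon\in(0,1)$. If $i$ reports $a$, give him the object with probability $(\varepsilon/M)\sum_{a'\le a}w_{i,t_{a'}}$. If agent 1 opts in and $W$ occurs, give him the object with probability $1-\varepsilon$. These probabilities sum to at most $1$, and at most $s$ agents are skipped.

The term for threshold $t$ adds a positive multiple of $L/t-1$ to the reporter's utility. So the intended behavior is a best response and obeys the tie-breaking rule, whatever agent 1 does.

Let agent 1 best respond. His expected utility is at least what he gets by always opting in, namely $(1-\varepsilon)(\mu-\eta)$. All other utilities are nonnegative. Hence the correctness is at least $1-\mu+(1-\varepsilon)(\mu-\eta)\ge1-\eta-\varepsilon$. Let $\varepsilon\to0$. $\square$

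### C.2 The constructions

**Part (i).** Fix $x\in\mathcal X$ and put $\nu=e^{-d(x)}$. Then $\nu<1$, and $\nu=\mathbb E_B[L\mid L\le x]\le x$. Agents $2,\dots,N+1$ are *voters*, each with the single threshold $x$. Agent $N+2$ has the single threshold $t^*=1/(o\nu^N)$. He opts in with positive probability because $h=\infty$.

For agent $N+2$, let $U_i=D_i$ be the event that all voters opt out. Then (2) holds with equality.

For a voter $i$, let $D_i$ be the event that all other voters opt out. Let $U_i$ be the event that, in addition, agent $N+2$ opts in. For large $N$,
$$o\,\mathrm{LR}(D_i)=o\nu^{N-1}\le 1/x,\qquad o\,\mathrm{LR}(U_i)\ge o\nu^{N-1}t^*=1/\nu\ge1/x .$$

On each $D_i$, only agent 1 can have opted in ahead of $i$. Let $W$ be the event that the fraction of voters who opt in exceeds the midpoint of $\mathbb P_B(L>x)$ and $\mathbb P_G(L>x)$. By the law of large numbers, $\eta\to0$ as $N\to\infty$. Lemma 2 gives $e(1)=0$.

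**Part (ii), achievability.** Fix $\theta\in(0,1)$ and $x\in\mathcal X$. Take a grid $0<t_0<\dots<t_J<h$ that contains $x$ and has $t_J>1$. Agents $2,\dots,s$ are *front* reporters and use the whole grid. The next $N$ agents are *back* reporters and use the grid points that are at least $x$. Here $N$ is the largest integer with
$$o\,t_J^{\,s-2}e^{-Nd(x)}\ge1/t_0,$$
so $N=s\log t_J/d(x)+O(1)$.

For a reporter $i$, let $D_i$ be the event that all back reporters other than $i$ opt out. Let $U_i$ be the event that, in addition, all front reporters other than $i$ send the top report. The top report has positive probability and likelihood ratio above $t_J$. Hence $o\,\mathrm{LR}(U_i)\ge1/t_0$. Also $o\,\mathrm{LR}(D_i)\le o\,e^{-(N-1)d(x)}\le1/t_J$ for large $s$. So (2) holds. On $D_i$, only agents $1,\dots,s$ can have opted in ahead of $i$.

Let $\Lambda_{\rm front}$ and $\Lambda_{\rm back}$ be the likelihood ratios of a front and a back response. Let $W$ be the event that the posterior given all reporters' responses exceeds $1/2$. Using $\min\{u,v\}\le u^\theta v^{1-\theta}$ and Lemma 2,
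$$e(s)\le\eta\le\mathbb E_B[\Lambda_{\rm front}^\theta]^{\,s-1}\;\mathbb E_B[\Lambda_{\rm back}^\theta]^{\,N}.$$

As the grid becomes dense in $(0,h)$, we have $t_J\to h$, and $\Lambda_{\rm front}\to L$ and $\Lambda_{\rm back}\to L_x$ uniformly. Letting first $s\to\infty$ and then refining the grid,
$$\liminf_{s\to\infty}-\frac1s\log e(s)\ge C(\theta)+\frac{C_x(\theta)}{d(x)}\log h .$$
The right side vanishes at $\theta\in\{0,1\}$, so its supremum over $\theta\in(0,1)$ and $x\in\mathcal X$ is $R$.

### C.3 The converse

Let $h<\infty$, and put $\delta=\mathbb E_B[(1-L)^+]=\mathbb E_B[(L-1)^+]\in(0,1)$. Since $L^\theta\ge\min\{1,L\}$, we have $\mathbb E_B[L^\theta]\ge1-\delta$. Since $L_x\ge e^{-d(x)}$, we have $\gamma(\theta)\le\theta$. So $R<\infty$. By strict concavity of the square root, $R\ge C(1/2)>0$.

Fix $\theta_0\in(0,1/2)$ and an $s$-skip mechanism with $s\ge1$. All constants below depend only on $\mu$, $\theta_0$ and the signal distribution. In particular, they do not depend on the mechanism or on $I$.

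**Step 1: one agent.** For an active agent $j$ at a given start, let $\Lambda_j\in(0,h]$ be the likelihood ratio of his response, and let $\Gamma_j(\theta)=-\log\mathbb E_B[\Lambda_j^\theta]$. Under $\mathbb P_B$, the variable $\Lambda_j$ is the conditional expectation of $L$ given the response. If $j$ has a cutoff $x_j\in\mathcal X$, it is also the conditional expectation of $L_{x_j}$. Jensen's inequality gives
$$0\le \Gamma_j(\theta)\le C(\theta),\qquad\text{and}\qquad \Gamma_j(\theta)\le\gamma(\theta)d_j\ \text{ if }x_j\in\mathcal X.\tag{3}$$

The *$\theta$-tilt* of his response has density $\Lambda_j^\theta e^{\Gamma_j(\theta)}$ with respect to $\mathbb P_B$. This density is at most $\Lambda_j^\theta/(1-\delta)$. Under the tilt, $\log\Lambda_j$ has mean $-\Gamma_j'(\theta)$. Let $p_j$ be the tilted probability of opting in, and let $\sigma_j^2$ be the tilted mean of $(\log\Lambda_j)^2$.

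We claim that there is a constant $K$ such that, for all $\theta\in[\theta_0,1]$,
$$p_j+\sigma_j^2\le K,\qquad\text{and}\qquad p_j+\sigma_j^2\le Kd_j\ \text{ if }x_j\in\mathcal X.\tag{4}$$

Let $\nu=e^{-d_j}$ if $x_j\in\mathcal X$, and $\nu=0$ otherwise. Then $\Lambda_j\in[\nu,h]$ has mean $1$ under $\mathbb P_B$, so $\mathbb E_B[(\Lambda_j-1)^2]\le(h-1)(1-\nu)$. Moreover, $u^\theta(\log u)^2\le K_1(u-1)^2$ for some constant $K_1$, all $u\in(0,h]$ and all $\theta\in[\theta_0,1]$. Thus $\sigma_j^2=O(1-\nu)$. As $p_j\le 1$, the first bound in (4) follows.

For the second, let $x=x_j\in\mathcal X$ and $\pi=\mathbb P_B(L>x)$. Then $p_j\le h\pi/(1-\delta)$. If $x\le1$, then
$$1-\nu=\mathbb E_B[1-L\mid L\le x]\ge\mathbb E_B[1-L\mid L\le 1]\ge\delta.$$
If $x>1$, then
$$1-\nu\ge\mathbb E_B[(1-L)\mathbf 1_{L\le x}]=\pi\,\mathbb E_B[L-1\mid L>x]\ge\pi\delta .$$
In both cases $p_j=O(1-\nu)$. Since $1-\nu\le d_j$, this proves (4).

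**Step 2: the tilted process.** At the start of batch $k$, let $\Phi_k(\theta)$ be the sum of $\Gamma_j(\theta)$ over its active agents. This function is smooth, concave and nonnegative on $[0,1]$, and $\Phi_k(1)=0$. Choose a maximizer $\theta_k$ on $[\theta_0,1]$, and write $\phi_k=\Phi_k(\theta_k)$.

Define a measure $Q$ on complete on-path histories as follows. In batch $k$, the active agents respond independently according to their $\theta_k$-tilts. Inactive agents opt out, and public lotteries are unchanged. With $S_k=\sum_j\log\Lambda_j$ summed over batch $k$,
$$\frac{d\mathbb P_B}{dQ}=\exp\Big(-\sum_k\phi_k-\sum_k\theta_kS_k\Big),\qquad \frac{d\mathbb P_G}{dQ}=\frac{d\mathbb P_B}{dQ}\exp\Big(\sum_kS_k\Big).\tag{5}$$

The conditional $Q$-mean of $S_k$ is $a_k=-\Phi_k'(\theta_k)$. Either $a_k=0$, or $\theta_k=\theta_0$ and $a_k>0$. In the second case, concavity gives $0=\Phi_k(1)\le\Phi_k(\theta_0)-(1-\theta_0)a_k$. So in both cases
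$$0\le a_k\le2\Phi_k(\theta_0).$$

Apply Lemma 1 at the first start, and combine it with (3) and (4). On every complete on-path history,
$$\sum_ka_k\le\rho s+O(1),\qquad \sum_{j\text{ active}}(p_j+\sigma_j^2)=O(s),\tag{6}$$
where $\rho=2C(\theta_0)+2\theta_0\log h$.

Let $Y_k$ be the number of opt-ins in batch $k$, and let $v_k=\sum_jp_j$ be its conditional $Q$-mean. The partial sums of
$$S_k-a_k,\qquad \theta_k(S_k-a_k),\qquad v_k-Y_k$$
are $Q$-martingales. By (6), each has total variance $O(s)$. By Doob's maximal inequality, there is an event $\mathcal G$ with $Q(\mathcal G)\ge1/2$ on which all three remain $O(\sqrt s)$ in absolute value. On $\mathcal G$, all partial sums of $S_k$ and of $\theta_kS_k$ are therefore bounded in absolute value by
$$\Delta=\rho s+O(\sqrt s).$$

**Step 3: information per opt-in.** Fix a batch $k$ and write $\theta=\theta_k$. By (3), each active agent satisfies
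$$\Gamma_j(\theta)\le p_jC(\theta)+(1-p_j)\gamma(\theta)d_j .$$
This includes agents who always opt in, for whom $p_j=1$. An opt-in has $\log\Lambda_j\le\log h$, and an opt-out has $\log\Lambda_j=-d_j$. Hence
$$0\le a_k\le v_k\log h-\sum_j(1-p_j)d_j .$$
Summing the first inequality over $j$ and using the second,
$$\phi_k\le v_k\big(C(\theta)+\gamma(\theta)\log h\big)\le Rv_k.\tag{7}$$

**Step 4: the last batch.** Fix a history in $\mathcal G$. If it has no active agent, then $\sum_k\phi_k=0$. Otherwise, let $\tau$ be its last batch with an active agent, and let $H$ be the start of that batch. Then $H$ contains $y=\sum_{k<\tau}Y_k$ opt-ins, and $\log o_H=\log o+\sum_{k<\tau}S_k$. Lemma 1 at $H$, together with (3) and $\gamma\le1$, gives
$$\phi_\tau\le(s+1-y)R+|\log o_H| .$$
Adding (7) for all $k<\tau$,
$$\sum_k\phi_k\le(s+1)R+R\sum_{k<\tau}(v_k-Y_k)+|\log o_H|\le Rs+\Delta+O(\sqrt s).$$

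By (5), both densities are at least $\exp(-Rs-3\Delta-O(\sqrt s))$ on $\mathcal G$. Given the complete history $T$, the allocation decision is independent of $\omega$. So the error of the mechanism is at least
$$\sum_T\min\{\mu\mathbb P_G(T),(1-\mu)\mathbb P_B(T)\}\ge\tfrac12\min\{\mu,1-\mu\}\exp\big(-(R+3\rho)s-O(\sqrt s)\big).$$

This bound is uniform over mechanisms and queue lengths, so $\limsup_s-\frac1s\log e(s)\le R+3\rho$. Since $L>0$ almost surely, dominated convergence gives $\rho\to0$ as $\theta_0\to0$. This completes the proof. $\square$
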